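# Sign Weights Suffice for Every Wide ReLU Network of Bounded Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a Gaussian weight matrix by its signs leaves a relative squared error of $1-2/\pi$, and no fixed bit rate makes such layerwise errors vanish. We prove that these errors need not reach the output. Fix the depth and a bound on the spectral norms. As the width grows, **every** real-weight ReLU network is approximated with vanishing error, on **every** input distribution over the unit ball, by a network with $\pm1$ matrices, row scales and biases. The sign network has the same depth, the same number of neurons, and an arbitrarily small number of bits per original weight. No randomness or delocalization is assumed. The proof realizes each layer as a Gaussian channel and cancels the bias that its noise creates in later layers. The compression statement extends to pre-norm residual architectures. It also implies that these networks, which have order $n^2$ parameters, have sample complexity $o(n^2)$. The results are qualitative: the required width is extremely large.

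## 1 Introduction

### 1.1 Problem Statement

Language models with weights in $\{-1,0,+1\}$ are reported to match full-precision models once they are large enough [17]. Dong Lei [10] asked why so little of each weight should be needed, and analyzed one ReLU + RMSNorm block with Gaussian weights and delocalized inputs. In that model sign quantization retains a squared cosine of $2/\pi$, so a constant error remains at every width. Depth, trained weights, the propagation of outliers and error compensation were left open.

We consider the worst-case form of the question. Given arbitrary weights and data, can a sign network of the same size compute the same outputs? A layer-by-layer analysis suggests that it cannot, because hidden states cannot be reproduced without many bits. We show that it can. It is enough for the hidden states to be correct *in the mean*, and this property can be carried through any fixed number of nonlinear layers.

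### 1.2 Contributions

1. **Vanishing error for arbitrary networks.** Every sufficiently wide ReLU network of bounded depth and spectral norm is approximated by a sign network with the same depth and number of neurons. For any fixed $\delta>0$, a total of $\delta n^2$ bits suffices (Theorem 1 and Corollary 1).

2. **Pre-norm architectures.** Residual connections, RMSNorm and attention over a fixed context can be included, with constant-factor changes in depth and neuron count (Theorem 2).

3. **Sample complexity below the parameter count.** Spectral norm bounds alone give uniform convergence from $o(n^2)$ samples at every fixed depth (Theorem 3).

4. **Limits of the phenomenon.** Reproducing hidden states, or reproducing outputs on all inputs at once, requires $\Omega(n^2)$ bits (Proposition 2).

### 1.3 Related Work

**Wide one-bit networks.** Vanishing quantization loss is known for random feature models [2] and for two-layer networks in the kernel regime [8]. Both settings keep the hidden weights at or near a random initialization. Here they are arbitrary.

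**Approximation by larger networks.** One-bit networks approximate smooth functions [12]. They also approximate given real networks after an increase in width and depth [22]. Our sign network can have fewer weights than its target. Products of two sign matrices are used for practical compression in [6].

**Post-training quantization.** Layerwise error is small when the width greatly exceeds the number of data points [18]. For general inputs it is limited by waterfilling bounds, which are nearly attained in [13, 16]. Those bounds concern the entire output of a layer and do not constrain the quantity studied here.

**Compression and generalization.** On our class, with two or more hidden layers, the norm-based bounds of [5, 11, 21] require at least order $n^2$ samples in the worst case. Some dependence on width is unavoidable [11, 24]. The compression bound of [4] assumes data-dependent noise stability. The closest method is that of Daniely and Granot [9], who pass short unbiased descriptions through smooth activations using Taylor series and independent copies. Their description length is governed by Frobenius norms and is of order $n^2$ in our setting, up to logarithms.

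**Borrowed ideas.** We use Krivine's rounding [15] and Marton's transportation inequality [19]. Expansion around a pilot estimate with sample splitting is classical in statistics [20], as is extrapolation in the noise level [7]. The distinction between guarantees for each input and for all inputs comes from sketching [3]. The possibility of sublinear simulation was suggested to us by classical algorithms for Forrelation [1]. The main new step is an induction applied to the estimator itself.

### 1.4 Paper Organization

Section 2 defines the models. Section 3 analyzes one layer of signs, and Section 4 shows why layerwise accuracy is out of reach. Section 5 states the main theorem. Sections 6 and 7 give its consequences, and Sections 8 and 9 discuss its scope. Appendices A and B contain the complete proof.

## 2 Preliminaries and Notation

### 2.1 Notation

| Symbol | Meaning |
|---|---|
| $n,\ L$ | Width and number of hidden layers |
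| $\lvert v\rvert$ | Euclidean norm |
| $\lVert v\rVert=\lvert v\rvert/\sqrt n$ | Normalized norm, whatever the length of $v$ |
| $\langle v,w\rangle=v\cdot w/n$ | Normalized inner product |
| $\lVert A\rVert$ | Spectral norm of a matrix |
| $\odot$ | Entrywise product |

Scalar functions act on vectors coordinatewise.

### 2.2 Real Networks and Assumptions

The class $\mathcal N(n,L,K)$ consists of the functions
$$f(x)=\langle a,h_L\rangle,\qquad h_0=x,\qquad h_l=\operatorname{ReLU}(W_lh_{l-1}+b_l),\qquad W_l\in\mathbb R^{n\times n},$$
subject to the following assumptions.

- **(A1)** $\|W_l\|\le K$ and $\|b_l\|\le K$ for all $l$.
- **(A2)** $\|a\|\le K$.
- **(A3)** Inputs satisfy $\|x\|\le1$.

This is the readout scaling of the maximal update parametrization [25]. After dividing all vectors by $\sqrt n$, it is also the usual spectrally bounded class on the Euclidean unit ball. Inputs and hidden states may put all their energy on one coordinate, and that coordinate may vary with the input.

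### 2.3 Sign Networks

**Definition 1.** A *sign network of shape $(n,r,L)$* has layers
$$h_l=\operatorname{ReLU}\big(D_lU_lV_l^\top h_{l-1}+b_l'\big),\qquad U_l,V_l\in\{\pm1\}^{n\times r},$$
where $D_l$ is a nonnegative diagonal matrix of row scales. Its output is $D\,u^\top V_{L+1}^\top h_L+b'$, with $u\in\{\pm1\}^r$, $V_{L+1}\in\{\pm1\}^{n\times r}$ and scalars $D,b'$.

This is a stack of the two-matrix blocks of [10], with biases and without normalization. The matrix $U_l$ is an up-projection, $V_{l+1}^\top$ is a down-projection, and $r$ is the model dimension. If the real network is built from such blocks, the two networks have matrices of identical shapes. Signs are a special case of ternary weights.

## 3 Sign Matrices Act as a Gaussian Channel

Put $t_0=\ln(1+\sqrt2)$ and $\kappa=\pi/(2t_0)$.

**Fact 1 (Krivine's rounding).** *If $\|A\|\le1$, there are random vectors $u,v$, each uniform on its sign cube, with $\kappa\,\mathbb E[uv^\top]=A$.*

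*Proof.* Let $R_{ij}=\sin(t_0A_{ij})$. The spectral norm is submultiplicative under $\odot$, so $\|R\|\le\sinh t_0=1$. Hence there are standard Gaussian vectors $g,g'$ that are jointly Gaussian with cross-covariance $R$. Their signs satisfy $\mathbb E[u_iv_j]=\frac2\pi\arcsin R_{ij}=A_{ij}/\kappa$. ∎

**Proposition 1 (Gaussian channel).** *Fix $k$ and $\delta>0$. Let $A$ have at most $kn$ rows and columns, with $\|A\|\le1$. Let the columns of $(U,V)$ be $r\ge\delta n$ independent copies of $(u,v)$. For every $h$ there is a coupling with a standard Gaussian vector $g$ such that*
$$\mathbb E\Big\|\tfrac\kappa rUV^\top h-Ah-\kappa\sqrt{n/r}\,\|h\|\,g\Big\|^2\le o(1)\,\|h\|^2,$$
*uniformly in $A,h,r$ as $n\to\infty$.*

*Proof.* **Step 1.** Assume $h\ne0$ and put $t=v\cdot h/|h|$. Then $\mathbb Et^2=1$ and $\mathbb Et^4\le3$. It suffices to couple
$$Z=r^{-1/2}\sum_{j\le r}\big(t_ju_j-\mathbb E[t_ju_j]\big)$$
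with $g$ so that $\mathbb E|Z-g|^2=o(n)$.

**Step 2.** Round $t$ toward zero to a multiple $t'$ of $1/n$. The variable $t'$ takes polynomially many values, so its mutual information with $u$ is $O(\log n)$.

Marton's inequality [19] states that a law on $\{\pm1\}^m$ with relative entropy $H$ from uniform can be coupled with the uniform law at expected Hamming distance at most $\sqrt{mH/2}$. Apply it to the law of $u$ given $t'$. We obtain a uniform $u'$, independent of $t'$, with $\mathbb E|u-u'|^2=O(\sqrt{n\log n})$. Since $|u-u'|^2\le4kn$, Cauchy–Schwarz gives $\mathbb E|tu-t'u'|^2=o(n)$.

Do this independently for each $j$ and set $Z'=r^{-1/2}\sum_jt_j'u_j'$. Then $Z-Z'$ is a normalized sum of independent centered vectors, so $\mathbb E|Z-Z'|^2=o(n)$.

**Step 3.** Given $(t_j')$, the coordinates of $Z'$ are independent, identically distributed Rademacher sums. In probability, $r^{-1}\sum_j t_j'^2\to1$ and $r^{-2}\sum_j t_j'^4\to0$. By Lyapunov's theorem, the squared Wasserstein distance of one coordinate from $N(0,1)$ tends to zero in probability. It is at most $2+2r^{-1}\sum_j t_j'^2$, which is bounded in $L^2$, so its expectation also tends to zero. Couple each coordinate optimally and independently. ∎

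The central limit theorem here runs over the inner index $j$. This is why $h$ need not be delocalized.

## 4 Layerwise Approximation and Its Insufficiency

The noise in Proposition 1 does not vanish with width. At small bit rates, no other scheme removes it.

**Proposition 2.** *There is $c>0$ such that, for large $n$, each of the following requires a family of at least $2^{cn^2}$ functions:*

*(a) approximating every map $x\mapsto Wx$ with $\|W\|\le3$ to mean squared $\|\cdot\|$-error $c$, for $x$ uniform on $\{\pm1\}^n$;*

*(b) approximating every $f\in\mathcal N(n,1,1)$ to error $c$ on all of $\{\|x\|\le1\}$.*

*Proof.* (a) At least half of the matrices with entries $\pm n^{-1/2}$ have norm at most $3$. Greedy packing selects $2^{\Omega(n^2)}$ of them that differ pairwise in at least a quarter of their entries. Any two satisfy $\mathbb E\|Wx-W'x\|^2\ge1$.

(b) Let $k=\lfloor n/2\rfloor$. Kashin's theorem [14] gives an isometry $J:\mathbb R^k\to\mathbb R^n$ with $n^{-1}\sum_i|(Jy)_i|\ge c_1\|y\|$. There are $2^{\Omega(n^2)}$ orthogonal projections of rank $\lfloor k/2\rfloor$ on $\mathbb R^k$ at mutual spectral distance at least $c_2$ [23]. Regard $\mathbb R^k$ as a subspace of $\mathbb R^n$ and put $f_P(x)=\langle\mathbf 1,\operatorname{ReLU}(JPx)\rangle$.

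For two of these projections there is $x$ with $\|x\|=1$, $Px=0$ and $\|P'x\|\ge c_2$. Then $f_P(\pm x)=0$, whereas $f_{P'}(x)+f_{P'}(-x)\ge c_1c_2$. ∎

## 5 Core Result: Signs Suffice

### 5.1 Theorem Statement

**Theorem 1.** *Fix $K,L$ and $\delta,\varepsilon>0$. There is $n_0$ with the following property. For all $n\ge n_0$, $r\ge\delta n$ and $f\in\mathcal N(n,L,K)$, there is a random sign network $\hat f$ of shape $(n,r,L)$ such that*
$$\boxed{\ \sup_{\|x\|\le1}\ \Pr\big(|\hat f(x)-f(x)|>\varepsilon\big)\le\varepsilon.\ }\tag{1}$$
*Its scales and biases have $O(L\log n)$ binary digits each.*

**Corollary 1.** *For every distribution $\mu$ on $\{\|x\|\le1\}$, some fixed sign network of this shape satisfies $\mu(|\hat f-f|>\varepsilon)\le\varepsilon$. For $r=\lceil\delta n\rceil$ and large $n$, it is described by at most $(2L+2)\delta n^2$ bits.*

*Proof.* Integrate (1) against $\mu$. There are $(2L+1)nr+r$ signs and $O(L^2n\log n)$ other bits. ∎

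**Remark 1.** The law of $\hat f$ does not depend on the data, and its hidden layers do not depend on the readout $a$. The same hidden layers therefore serve any number of logits, with (1) holding for each.

### 5.2 Proof Sketch

Centered noise with bounded covariance changes the readout by only $O(n^{-1/2})$. The difficulty is that each ReLU turns noise into bias. We split the activation as
$$\operatorname{ReLU}(z)=\operatorname{ReLU}(z-M)+\min\{\operatorname{ReLU}(z),M\}.\tag{2}$$

**Part A: The bounded term.** A bounded vector can be estimated in the mean from a small random fraction of its coordinates. Many independent estimators therefore fit in one layer.

To pass an estimator through a nonlinearity, we expand around a pilot estimate and replace each power of the pilot's error by a product of independent estimates of that error. Expanding toward the true pre-activation fails. The pilot's bias, although small in norm, may be large on a few coordinates, where the polynomial blows up.

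We expand toward the *pilot's own mean*, from which the pilot has sub-Gaussian deviations. The pilot is itself a network of smaller depth. By induction, its mean can be estimated to any accuracy at any cost.

**Part B: The outlier term.** The first term of (2) is active on $O(n/M^2)$ neurons. When $M$ is far above the noise level, one noisy neuron per coordinate computes it accurately in norm. A small fraction of these neurons is dropped to make room for Part A. Proposition 1 then realizes the whole construction with signs.

## 6 Beyond Plain ReLU Networks

A *bounded architecture* is a fixed finite composition of the following operations on vectors of length $O(n)$, followed by a readout satisfying (A2):

1. affine maps satisfying (A1);
2. a fixed Lipschitz activation that differs from ReLU by a bounded function, such as GELU or SiLU;
3. $v\mapsto\psi(\|v_1\|,\dots,\|v_k\|)\,v$, where $\psi$ is fixed and continuous.

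Earlier vectors may be reused, which allows residual connections. Operation 3 includes RMSNorm with a fixed positive stabilizing constant. By polarization it includes softmax attention with scores $\langle q,k\rangle$, for fixed numbers of heads and tokens.

**Theorem 2.** *Fix a bounded architecture and $\delta,\varepsilon>0$. For large $n$, every network $f$ of this architecture satisfies (1) for some random sign network with $O(n)$ neurons and at most $\delta n^2$ signs. Its depth depends only on the architecture.*

*Proof.* All intermediate vectors are bounded in norm, and all operations are uniformly continuous on bounded sets. We approximate each operation, for each bounded input and with high probability, by ReLU layers of width $O(n)$ and bounded norms.

Vectors needed later are carried as $\operatorname{ReLU}(\pm v)$. Lemma A.1 with $\sigma=0$ approximates any bounded continuous function of a few scalars $y$ by one hidden ReLU layer, with error at most $\eta(1+|y|)$ for any chosen $\eta$. This handles operation 2.

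For operation 3, pad the vectors to a common length proportional to $n$ and apply a fresh Haar rotation $O$. The average absolute coordinate of $Ov_j$ equals a known constant times $\|v_j\|$, up to $o(1)$ in probability. One layer computes these averages. Broadcasting them has bounded spectral norm.

The coordinates of $Ov$ have bounded fourth moments, so clipping them at a large constant changes $Ov$ little. A second layer, given by Lemma A.1, multiplies each clipped coordinate by $\psi$ of the computed norms. Then apply $O^\top$.

We obtain a random ReLU network of width $Cn$ with bounded norms. Apply Theorem 1 to it with a sufficiently small ratio $r/(Cn)$. ∎

## 7 Application: Sample Complexity

**Theorem 3.** *Fix $K,L$ and $\tau>0$, and let $N=\lceil\tau n^2\rceil$. With independent uniform signs $\epsilon_i$,*
$$\sup_{\|x_1\|,\dots,\|x_N\|\le1}\ \mathbb E\sup_{f\in\mathcal N(n,L,K)}\frac1N\sum_{i\le N}\epsilon_if(x_i)\longrightarrow0 .$$
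*Hence, for a bounded Lipschitz loss and fixed accuracy and confidence, uniform convergence over $\mathcal N(n,L,K)$ needs $o(n^2)$ samples under every distribution.*

*Proof.* The class is uniformly bounded by some $B=B(K,L)$. Apply Corollary 1 to the uniform distribution on the sample, and clip the sign networks to $[-B,B]$. This gives an empirical $L^1$ cover of radius $(1+2B)\varepsilon$ with at most $2^{(2L+2)\delta n^2}$ members. By Massart's finite class lemma, the displayed quantity is at most
$$(1+2B)\varepsilon+B\sqrt{(4L+4)\delta/\tau}$$
for large $n$. Both $\varepsilon$ and $\delta$ are arbitrary. Symmetrization, contraction and the bounded differences inequality give the last assertion. ∎

## 8 Discussion

### 8.1 Rigor Levels

| Result | Status | Main tools |
|---|---|---|
| Fact 1 | Exact | Krivine's rounding |
| Proposition 1 | Asymptotic, uniform in the input | Marton's inequality, central limit theorem |
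| Proposition 2 | All large $n$ | Packing |
| Theorem 1 | Asymptotic, uniform in weights and input | Proposition 1, Proposition A.3 |
| Theorems 2 and 3 | Asymptotic | Theorem 1 |

### 8.2 Limitations

1. **Width.** The construction at one depth calls the construction at the previous depth many times in succession. The resulting $n_0$ is enormous, and we make no numerical prediction for existing models.
2. **Construction.** The sign network is not the entrywise sign of the original, and it uses biases even when the original does not. We do not show that training finds it.
3. **Scaling.** Depth and spectral norms are fixed. Readouts scaled by $n^{-1/2}$, and activations of quadratic growth such as SwiGLU, are not covered.

## 9 Conclusion

### 9.1 Summary

Sign quantization leaves a constant error in each hidden state. For wide networks of bounded depth and spectral norm, its effect on the output can be cancelled. This holds for arbitrary weights and arbitrary outliers, and it needs only a vanishing number of bits per weight.

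### 9.2 Open Problems

| # | Problem |
|---|---|
| O1 | Determine the true rate in Theorem 1. |
| O2 | Decide whether $n^{2-c}$ bits suffice, with $c=c(K,L,\varepsilon)>0$. |
| O3 | Locate the sample complexity of $\mathcal N(n,L,K)$ between order $n$ and $o(n^2)$. |
| O4 | Prove Theorem 2 with no increase in depth or neuron count. |

## Appendix A: Estimators of Arbitrarily Small Cost

### A.1 Setup

All objects in the appendices are sequences indexed by $n$. Scalar functions and numbers of terms do not depend on $n$. Matrices and deterministic bias vectors have norms bounded in $n$.

Fix $\sigma_0>0$. A *context* consists of vectors $s_0,\dots,s_L\in\mathbb R^n$ and noise levels $\sigma_1,\dots,\sigma_L\in[0,\sigma_0]$. In Appendix B, $s_0$ will be the input and $s_l$ the outlier term of layer $l$. *Seeds* are independent $N(0,I_n)$ vectors. Expectations in this appendix are over seeds, with the context fixed.

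**Definition A.1.** A *field of depth $l$* is a random vector in $\mathbb R^n$ given by finite sums
$$y=A_0s_l+\sum_{j\ge1}A_jX_j+\sum_jB_j\xi_j+b,\tag{3}$$
where the $\xi_j$ are seeds and the $X_j$ are gates of depth $l$. There are no gates of depth $0$. A *gate of depth $l\ge1$* is
$$X=G(y_1,\dots,y_p,\sigma_l),$$
applied coordinatewise to fields of depth $l-1$. Here $G$ is bounded and continuous, and is Lipschitz in its first $p$ arguments uniformly in the last. We write $\Lambda(y)=\sup_n\sum_{j\ge0}\|A_j\|$.

For any random vector depending on the context, put
$$[\![y]\!]=\sup_{n,\ \text{context}}\frac{(\mathbb E\|y\|^2)^{1/2}}{1+\sum_j\|s_j\|}.$$
Conditional expectation does not increase this norm.

Induction on depth gives two facts about a field $y$. First, $[\![y]\!]<\infty$. Second, $y$ is a Euclidean Lipschitz function of its seeds and of the $s_j$, uniformly in $n$ and the noise levels. Gaussian concentration then gives a constant $C_y$ such that
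$$\mathbb E\big[\,|e\cdot(y-\mathbb E[y\mid\Xi])|^k\ \big|\ \Xi\big]\le(C_y\sqrt k)^k\tag{4}$$
for every set $\Xi$ of seeds, every Euclidean unit vector $e$, and every $k\ge1$.

We next single out the gates that will be built from neurons.

**Definition A.2.** A *bank* is a gate of the form
$$X=\sum_{j\le J}m_j(\gamma)\odot\chi_j\Big(\sum_{k\le p}\theta_{jk}y_k+\sigma_lg\Big).\tag{5}$$
Here $\gamma$ and $g$ are seeds, and $g$ is called the *noise seed*. The $m_j$ are nonnegative bounded Lipschitz functions with disjoint supports. The $\chi_j$ are continuous, compactly supported and piecewise linear, with finitely many knots. The *cost* of the bank is
$$\sum_j\Pr(m_j(\gamma_1)\ne0)\cdot\#\{\text{knots of }\chi_j\}\ +\ \max_j\big(\sup m_j\cdot\sup|\chi_j|\big)\ +\ \max_{j,k}|\theta_{jk}|\sum_k\Lambda(y_k).$$

A *probe* is a field whose gates, at all depths, are banks, and in which each noise seed appears only in its designated place in (5). Its cost is the sum of the costs of its banks.

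The three terms of the cost control the number of neurons, the size of the output, and the spectral norm of the incoming weights.

### A.2 One Noisy Layer

For $G:\mathbb R^p\times[0,\sigma_0]\to\mathbb R$, let $\|G\|_*=\sup|G(y,\sigma)|/(1+|y|)$. For fields $y_1,\dots,y_p$,
$$[\![G(y_1,\dots,y_p,\sigma_l)]\!]\le\|G\|_*\Big(1+\sum_k[\![y_k]\!]\Big).\tag{6}$$

**Lemma A.1 (Density).** *Every bounded continuous $G$ is a $\|\cdot\|_*$-limit of finite sums of each of the following two kinds of function:*

*(a) $\psi(\sigma)\cos(\omega\cdot y+\phi)$, with $\psi$ continuous;*

*(b) $\mathbb E\chi(\theta\cdot y+\sigma Z)$, with $Z\sim N(0,1)$, $\chi$ as in Definition A.2, and $|\theta|\le\theta_0$, for any prescribed $\theta_0>0$.*

*Proof.* (a) Extend $G$ from $[-R,R]^p\times[0,\sigma_0]$ to a continuous function that is periodic in $y$ and bounded by $\sup|G|$. By Stone–Weierstrass, a sum of the stated kind approximates this extension uniformly within $\eta$. Its $\|\cdot\|_*$-distance from $G$ is at most $\eta+2\sup|G|/R$.

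(b) It suffices to treat one function from (a). Let $\lambda_0>|\omega|/\theta_0$. The functions $e^{-\lambda^2\sigma^2/2}$ with $\lambda\ge\lambda_0$ span an algebra that separates the points of $[0,\sigma_0]$ and vanishes nowhere. Their span therefore approximates $\psi$ uniformly. With $\theta=\omega/\lambda$,
$$e^{-\lambda^2\sigma^2/2}\cos(\omega\cdot y+\phi)=\mathbb E\cos\big(\lambda(\theta\cdot y+\sigma Z)+\phi\big).$$
Choose $\chi$, bounded by $1$, within $\eta$ of $t\mapsto\cos(\lambda t+\phi)$ on $[-R,R]$. The resulting error is at most $\eta+2(\theta_0|y|+\sigma_0)/R$. ∎

**Lemma A.2 (One bank).** *Let $y_1,\dots,y_p$ be fields of depth $l-1$, let $G$ be bounded and continuous, and let $\delta,\varepsilon>0$. There are a number $\mu>0$ and a bank $X$ on these fields, with fresh seeds $\gamma,g$ and cost at most $\delta$, such that*
$$[\![\,\mu^{-1}\mathbb E_{\gamma,g}X-G(y_1,\dots,y_p,\sigma_l)\,]\!]\le\varepsilon.$$

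*Proof.* Choose $\theta_0$ so that the third cost term is at most $\delta/3$. Take $\chi_j$ and $\theta_j$ from Lemma A.1(b), with the accuracy required by (6). Choose the supports of the $m_j$ to be disjoint and so short that the first cost term is at most $\delta/3$. Normalize the $m_j$ to a common Gaussian mean $\mu$, small enough that the second term is at most $\delta/3$. ∎

### A.3 Arbitrary Depth

**Proposition A.3.** *Let $y$ be a field of depth $l$, and let $\Xi$ be a finite set of seeds containing those of $y$. For all $\delta,\varepsilon>0$ there is a probe $\hat y$ of depth $l$ and cost at most $\delta$, with no noise seed in $\Xi$, such that*
$$[\![\,\mathbb E[\hat y\mid\Xi]-y\,]\!]\le\varepsilon.$$

*Proof.* Call the seeds of $\hat y$ outside $\Xi$ *new*. Different applications of the proposition will always use disjoint sets of new seeds.

We use induction on $l$. For $l=0$, take $\hat y=y$. For $l\ge1$, keep the terms of (3) that are not gates. By linearity, Lemma A.1(a) and (6), it suffices to treat
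$$y=\psi(\sigma_l)\cos z,\qquad |\psi|\le1,$$
where $z$ is a field of depth $l-1$. In the rest of this proof, products, powers and absolute values of vectors are coordinatewise.

**Step A1: Pilot.** By induction there is a probe $\hat z$ of cost at most $\delta/3$ whose mean $\bar z=\mathbb E[\hat z\mid\Xi]$ satisfies $[\![\bar z-z]\!]\le\varepsilon$. Put $\rho=\bar z-\hat z$. By (4), all conditional moments of its coordinates given $\Xi$ are uniformly bounded.

**Step A2: Taylor expansion.** The degree-$d$ remainder of the cosine is at most $|\rho|^{d+1}/(d+1)!$. By (4) its $L^2$ norm tends to zero uniformly as $d\to\infty$. Fix $d\ge1$ such that
$$\Big[\!\!\Big[\cos\bar z-\sum_{m=0}^d\frac{\cos(\hat z+m\pi/2)}{m!}\,\rho^m\Big]\!\!\Big]\le\varepsilon.\tag{7}$$

**Step A3: Estimating the pilot's mean.** We claim that for every $\eta>0$ there is a probe $w$ of depth $l-1$ and cost at most $\delta/(3d)$ with
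$$[\![\,\mathbb E[w\mid\Xi]-\bar z\,]\!]\le\eta.\tag{8}$$

Let $z'$ be a copy of $\hat z$ in which the new seeds are replaced by fresh ones. Let $\Xi'$ consist of $\Xi$ and these fresh seeds. Since $z'$ is a field of depth $l-1$, induction gives a probe $w$ of the required cost with $[\![\mathbb E[w\mid\Xi']-z']\!]\le\eta$. Conditioning on $\Xi$ gives (8), because $\mathbb E[z'\mid\Xi]=\bar z$.

The field $z'$ serves only as a target. Its banks are not part of $w$ and incur no cost. The seeds of $w$ outside $\Xi$ are disjoint from those of $\hat z$.

**Step A4: Estimating powers.** We choose probes $w_1,\dots,w_d$ as in (8), with accuracies $\eta_k$, together with truncation levels $R_k\ge1$. The order of choice is $\eta_1,w_1,R_1,\eta_2,w_2,R_2,\dots$

Let $T_k$ denote clipping to $[-R_k,R_k]$. Let $\mathcal G$ be generated by $\Xi$ and the seeds of $\hat z$, and put
$$t_k=\mathbb E[T_k(w_k-\hat z)\mid\mathcal G].$$
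Write $w_k-\hat z=\rho+\beta_k+\nu_k$, where $\beta_k=\mathbb E[w_k\mid\Xi]-\bar z$. Given $\mathcal G$, the vector $\nu_k$ is centered. By (4) its coordinates have variance at most some $C_k$. Since $T_k$ is $1$-Lipschitz and $|T_k(t)-t|\le t^2/R_k$,
$$|t_k-\rho|\le|\beta_k|+(\rho^2+C_k)/R_k.$$
The vector $\beta_k$ is determined by $\Xi$. The conditional moment bounds on $\rho$ therefore give
$$[\![(1+|\rho|)^d(t_k-\rho)]\!]\le C\big(\eta_k+(1+C_k)/R_k\big),$$
where $C$ depends only on $\hat z$ and $d$.

Choose $\eta_k$, and afterwards $R_k$, so that the right side is at most $\varepsilon/(dR_1\cdots R_{k-1})$. We have $|t_j|\le R_j$ and
$$t_1\cdots t_m-\rho^m=\sum_{k\le m}t_1\cdots t_{k-1}(t_k-\rho)\rho^{m-k}.$$
Hence
$$[\![t_1\cdots t_m-\rho^m]\!]\le\varepsilon\qquad(m\le d).\tag{9}$$

**Step A5: Assembly.** The expression
$$G=\psi(\sigma_l)\sum_{m=0}^d\frac{\cos(\hat z+m\pi/2)}{m!}\prod_{k\le m}T_k(w_k-\hat z)$$
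is a bounded continuous function of $(\hat z,w_1,\dots,w_d,\sigma_l)$. The $w_k$ are independent given $\mathcal G$. By Step A1, (7) and (9),
$$[\![\mathbb E[G\mid\mathcal G]-y]\!]\le5\varepsilon.$$
Apply Lemma A.2 to $G$ with cost $\delta/3$, and set $\hat y=X/\mu$. This is a probe of cost at most $\delta$, with no noise seed in $\Xi$. It satisfies $[\![\mathbb E[\hat y\mid\Xi]-y]\!]\le6\varepsilon$. Rescaling $\varepsilon$ completes the induction. ∎

## Appendix B: Complete Proof of Theorem 1

For each $n$, fix an arbitrary $f\in\mathcal N(n,L,K)$ and $r\ge\delta n$. It suffices to prove (1) for all large $n$ along this sequence, since we may choose a counterexample at every width where one exists. Put $\sigma_0=\kappa/\sqrt\delta$ and fix a small $\eta\in(0,1/2)$.

**Step B1: Choice of probes.** We define fields $y_l$ without seeds, starting from $y_0=s_0$. Given $y_{l-1}$, put $z_l=W_ly_{l-1}+b_l$ and make the following choices in order.

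1. By Proposition A.3, take a probe $\hat z_l$ of depth $l-1$ and cost at most $\eta/(2L+2)$, with $[\![\mathbb E\hat z_l-z_l]\!]\le\eta$.
2. Take $\theta_l>0$ with $\theta_l\Lambda(\hat z_l)\le1/2$, and a fresh noise seed $g_l$.
3. Put $\nu_l=\hat z_l-\mathbb E\hat z_l+\sigma_lg_l/\theta_l$. By (4), its coordinates have second and fourth moments at most some $C_l\ge1$. Set $M_l=\sqrt{C_l}/\eta$.
4. Take $\alpha_l>0$ with $\alpha_l\big((L+1)[\![\hat z_l]\!]+\sigma_0/\theta_l\big)\le1/2$.

Then define
$$y_l=\min\{\operatorname{ReLU}(z_l),M_l\}+s_l/\alpha_l.$$
Finally, take a probe $\hat y$ for $y_L$ with the same cost and accuracy. The $L+1$ probes have disjoint seeds and total cost at most $\eta/2$.

**Step B2: The ideal noisy network.** Fix $x$ with $\|x\|\le1$. Let $I_1,\dots,I_L$ be independent uniform subsets of $\{1,\dots,n\}$ of size $\lfloor(1-\eta)n\rfloor$. We now specify the context recursively. Put $s_0=H_0=x$ and
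$$\sigma_l=\kappa\sqrt{n/r}\ \mathbb E\big[\|H_{l-1}\|\ \big|\ I_1,\dots,I_{l-1}\big],$$
$$s_l=\alpha_l\,\mathbf 1_{I_l}\odot\operatorname{ReLU}\big(\hat z_l+\sigma_lg_l/\theta_l-M_l\big).$$
Here $H_l$ is the concatenation of $s_l$ and all banks of depth $l$ in the $L+1$ probes. Its length is a fixed multiple of $n$.

Conditionally on the subsets, induction and the choice of $\alpha_l$ give $\mathbb E\|s_l\|^2\le1/4$ for $l\ge1$. The cost bound gives $\|H_l\|\le\|s_l\|+\eta/2$. Thus every $\sigma_l$ lies in $[0,\sigma_0]$.

The numbers $\sigma_1,\dots,\sigma_l$ depend only on $x$ and $I_1,\dots,I_{l-1}$. Together with $s_0,\dots,s_{l-1}$, they are therefore independent of $g_l$, of $I_l$, and of the seeds of $\hat z_l$. Likewise, the whole context is independent of the seeds of $\hat y$. The estimates of Step B1 apply conditionally on these contexts.

**Step B3: Accuracy of the ideal network.** Let $S(t)=\operatorname{ReLU}(t-M_l)$, and let $\beta_l=\mathbb E\hat z_l-z_l$, with the context held fixed in this expectation. By (2),
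$$y_l-\operatorname{ReLU}(z_l)=\mathbf 1_{I_l}\odot S(z_l+\beta_l+\nu_l)-S(z_l).$$
We bound three contributions to this difference in $L^2$, conditionally on the context of $\hat z_l$ and on $\sigma_l$.

- Omitting the coordinates outside $I_l$ from $S(z_l)$ contributes at most $\sqrt{2\eta}\,\|z_l\|$ for large $n$.
- The bias $\beta_l$ contributes at most $\eta(1+\sum_{j<l}\|s_j\|)$.
- For scalars, $|S(z+\nu)-S(z)|\le|\nu|(|z|+|\nu|)/M_l$, because the left side vanishes unless $|z|+|\nu|>M_l$. The noise therefore contributes at most $\eta(1+\|z_l\|)$.

Let $h_l$ be the hidden states of $f$, and put $e_l=(\mathbb E\|y_l-h_l\|^2)^{1/2}$. Since $\|h_l\|\le C(K,L)$, we obtain
$$e_l\le Ke_{l-1}+C(K,L)\sqrt\eta\,(1+e_{l-1}),\qquad e_0=0.$$
Hence $e_L\le C(K,L)\sqrt\eta$. By (4), the conditional variance of $\langle a,\hat y\rangle$ given the context is $O(1/n)$. Therefore
$$\big(\mathbb E|\langle a,\hat y\rangle-f(x)|^2\big)^{1/2}\le C(K,L)\sqrt\eta+o(1),\tag{10}$$
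uniformly in $x$.

**Step B4: The sign network.** Freeze the subsets $I_l$ and all seeds other than noise seeds. In each bank, at most one term of (5) is active at each coordinate. The ideal network then has the form
$$H_{l,i}=\varphi_{l,i}\big((A_lH_{l-1})_i+\sigma_l\,\mathbf g_{l,i}\big),$$
where $\mathbf g_l$ collects the noise seeds of layer $l$.

The rows of $A_l$ that feed $s_l$ form a matrix of norm at most $1/2$. The rows feeding a bank form a matrix of norm at most its third cost term. Hence $\|A_l\|\le1$. The functions $\varphi_{l,i}$ have uniformly bounded Lipschitz constants. Neither they nor $A_l$ depend on $x$.

Draw $(U_l,V_l)$ for $A_l$ as in Proposition 1, independently across layers. Define
$$\hat H_0=x,\qquad\hat H_{l,i}=\varphi_{l,i}\big((\tfrac\kappa rU_lV_l^\top\hat H_{l-1})_i\big).$$

The ideal output has the form $\langle a',H_L\rangle+b'$ with $\|a'\|$ bounded. If $a'\ne0$, apply Fact 1 to the single row $a'^\top/|a'|$ and average $r$ copies. This gives a sign readout with conditional mean $\langle a',\hat H_L\rangle+b'$ and conditional variance at most $\kappa^2\|a'\|^2\|\hat H_L\|^2/r$. If $a'=0$, use scale zero. Call the result $\hat f$. Its law does not depend on $x$.

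Each $\varphi_{l,i}(t)$ is a sum of terms $\pm\operatorname{ReLU}(dt+b)$ with $d\ge0$, one per knot. Give each term its own neuron, with incoming row $i$ of $U_l$ and outgoing row $i$ of $V_{l+1}$ multiplied by the sign of the term. Coordinates with $\varphi_{l,i}=0$ need no neuron.

The vector $s_l$ uses at most $(1-\eta)n$ neurons. By the first cost term and the law of large numbers, the banks use at most $\eta n$ with probability tending to one. On that event, pad with neurons of scale zero. Otherwise use the zero network. The result has shape $(n,r,L)$.

**Step B5: Comparison.** We couple the two networks so that $\|\hat H_l-H_l\|\to0$ in probability, uniformly in $x$. Suppose this holds for $l-1$.

Apply Proposition 1 to $\hat H_{l-1}$, conditionally on the frozen variables and the earlier layers. The resulting Gaussian vector is independent of these, so it may serve as $\mathbf g_l$. We get
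$$\tfrac\kappa rU_lV_l^\top\hat H_{l-1}=A_l\hat H_{l-1}+\kappa\sqrt{n/r}\,\|\hat H_{l-1}\|\,\mathbf g_l+o(1)$$
in norm and in probability.

Given the subsets, $H_{l-1}$ is a Lipschitz function of the seeds, so $\|H_{l-1}\|$ has conditional variance $O(1/n)$. The coefficient of $\mathbf g_l$ is therefore $\sigma_l+o(1)$ in probability. Since $\|A_l\|\le1$ and the $\varphi_{l,i}$ are uniformly Lipschitz, the claim follows for $l$.

Consequently $\hat f(x)-\langle a,\hat y\rangle\to0$ in probability. Choose $\eta$ small in (10). Chebyshev's inequality then gives (1), with $\varepsilon/2$ in place of $\varepsilon$, for all large $n$.

**Step B6: Finite precision.** The scales are bounded in $n$. With probability tending to one, all biases are at most $n$ in absolute value, and otherwise we use the zero network.

For $r\le n$, the output on $\{\|x\|\le1\}$ is $n^{O(L)}$-Lipschitz in the scales and biases over this range. Rounding them to $O(L\log n)$ digits changes it by $o(1)$ uniformly.

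For $r>n$, carry out the construction with inner dimension $n$ or $n-1$, whichever has the parity of $r$. Fill the remaining columns with cancelling pairs $(u,v)$ and $(u,-v)$. This completes the proof. ∎
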